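# Perfect switching for almost every analytic target in heat control with equidistant remote actuators

Claude

*Autonomous unpublished manuscript*

**Abstract.** The squared $\ell^1$ switching penalty of Clason, Rund, Kunisch and Barnard is studied for tracking control of the heat equation in a box, with $N$ congruent ball-shaped actuators at a common positive distance from an observed ball. For every $N$ and almost every time-analytic target, the optimal control is shown to be perfectly switching for all penalty parameters $\alpha>0$, with finitely many switches in each compact subinterval of $(0,T)$. For $N=2$ this holds for every time-analytic target, unless the two adjoint components agree up to sign on all of $(0,T)$. The proofs rest on a strong unique continuation theorem for vector-valued differential equations of infinite order with a discontinuous nonlinearity.

## 1 Introduction

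A vector-valued control is *perfectly switching* if at almost every time at most one of its components is nonzero. We consider such controls for the heat equation
$$y_t-\Delta y=Bu:=\sum_{j=1}^N\chi_{\omega_j}u_j(t)\quad\text{in }(0,T)\times\Omega,\qquad y(0)=y_0\in L^2(\Omega).$$
Clason, Rund, Kunisch and Barnard [3], following the two-component approach of [2], proposed to compute them from the convex problem
$$\min_{u\in L^2(0,T;\mathbb R^N)}\ \frac12\|y-y^d\|^2_{L^2(0,T;L^2(\omega_{\rm obs}))}+\frac\alpha2\int_0^T|u(t)|_1^2\,dt. \tag{P}$$
A perfectly switching solution of (P) also solves the nonconvex problem with quadratic control cost and the hard constraints $u_ju_l=0$, $j\ne l$. In the experiments of [3], perfect switching occurs for large $\alpha$ and is lost for small $\alpha$. Sufficient conditions for perfect switching, the number of switches and the role of $\alpha$ are left open there.

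We address these questions in the geometry of those experiments and for targets that are analytic in time, as theirs are. For almost every such target there is no threshold in $\alpha$: the continuous problem switches perfectly for all $\alpha>0$, and switching times cannot accumulate inside $(0,T)$. This contrasts with ordinary differential equations, where entry into a singular arc through infinitely many switches is a stable phenomenon [9, 15].

Section 3.1 of [3] suggests excluding singular arcs by time analyticity. That argument works when the adjoint equation is homogeneous, as for switching null controls [16, 1] and terminal observation [14]. In (P), however, the adjoint is driven by the state, and a priori it is only of Gevrey class 2. Such functions can vanish on an interval without vanishing identically. Our main tool, Theorem 4.1, recovers unique continuation from the optimality conditions, for any number of tied components.

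Regarding further related work, generic bang-bang properties under arbitrary bounded linear perturbations of the cost are proved in [4]. Analytic targets produce only analytic perturbations, so those results do not apply here. Inverting the heat equation by an operator of infinite order is the idea of the flatness approach [10]. Energy and Pohozaev identities are used for unique continuation in sublinear elliptic equations in [13], and keeping a weight parameter away from a discrete set of resonances is familiar from Carleman estimates [8].

Section 2 states the results. Section 3 turns the optimality system into a local equation of infinite order, and Section 4 proves unique continuation for it. Section 5 applies this to singular arcs.

## 2 Optimality system and main results

We make the following assumption throughout. It covers the configurations in [3, Section 5].

**(A)** $\Omega\subset\mathbb R^n$ is a box with homogeneous Dirichlet or Neumann conditions. The set $\omega_{\rm obs}$ is a ball, and $\omega_1,\dots,\omega_N$, $N\ge2$, are distinct balls of equal radius. All have closures in $\Omega$, and $\operatorname{dist}(\omega_j,\omega_{\rm obs})=d>0$ for all $j$.

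A target $y^d\in L^2(0,T;L^2(\omega_{\rm obs}))$ is *analytic* if it is real-analytic on $(0,T)$ with values in $L^2(\omega_{\rm obs})$. The uncontrolled state is analytic, so we absorb it into $y^d$ and take $y_0=0$.

Let $Su=y|_{\omega_{\rm obs}}$. By [3, Sections 2 and 3.1], minimizers exist and are characterized by $p=S^*(y^d-Su)$ together with
$$\alpha|u|_1=|p|_\infty,\qquad u_jp_j\ge0,\qquad u_j=0\ \text{ where } |p_j|<|p|_\infty \tag{2.1}$$
almost everywhere. Both $Su$ and $p$ are unique. Put
$$\mathcal S=\{t\in(0,T): |p_j(t)|=|p(t)|_\infty\text{ for at least two indices }j\}.$$
We say that (P) *switches regularly* if $\mathcal S$ is finite in every compact subinterval of $(0,T)$. By (2.1), the minimizer is then unique and perfectly switching, and its active component changes only at points of $\mathcal S$.

Let $H(s)v=((s-\Delta)^{-1}Bv)|_{\omega_{\rm obs}}$ for $v\in\mathbb C^N$. Fix any $\sigma_0>0$ and define
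$$y^\vartheta(t)=\sum_{k\ge1}e^{-k^2}\operatorname{Re}\big(e^{ikt}H(ik)\vartheta_k\big). \tag{2.2}$$
Here the real and imaginary parts of the coordinates of the $\vartheta_k\in\mathbb C^N$ are independent and uniformly distributed in $[-\sigma_0,\sigma_0]$. This perturbation is periodic and entire in time. "Almost every analytic target" is meant in the following sense, which is that of prevalence [7].

**Theorem 2.1.** *Assume (A), and let $y^d$ be analytic. For almost every $\vartheta$, Problem (P) with target $y^d+y^\vartheta$ switches regularly for all $\alpha>0$.*

For two components no perturbation is needed.

**Theorem 2.2.** *Assume (A) with $N=2$, and let $y^d$ be analytic and $\alpha>0$. Then either (P) switches regularly, or $p_1\equiv p_2$ or $p_1\equiv-p_2$ on $(0,T)$.*

By parabolic scaling we assume $d=\sqrt2$. This multiplies $\alpha$ and the frequencies in (2.2) by constants, which does not affect the arguments. The letters $c,C$ denote positive constants that may change from line to line. A smooth function is *flat* at a point if its Taylor series there is zero. Cutoffs take values in $[0,1]$ and, like test functions, are of Gevrey class $3/2$.

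## 3 Local form of the optimality system

### 3.1 The symbol

Let $K(s)=H(-s)^{\mathsf T}H(s)$, with transposition for the bilinear pairing, and put
$$\rho(s)=\min\{\operatorname{Re}\sqrt s,\operatorname{Re}\sqrt{-s}\},\qquad \ell(s)=\sqrt2\,(\operatorname{Re}\sqrt s+\operatorname{Re}\sqrt{-s}).$$
Then $K(\bar s)=\overline{K(s)}$, the entry $K_{11}$ is even, and $\ell(s)=2\operatorname{Re}\sqrt{-is}$ for $\operatorname{Im}s\ge0$.

**Lemma 3.1.** *Let $\gamma=2+(n+1)/4$. There is $c_0>0$ such that, as $\rho(s)\to\infty$ with $\operatorname{Im}s>0$,*
$$K(s)=K_{11}(s)\big(\mathrm{Id}+O(e^{-c\rho(s)})\big),\qquad K_{11}(s)=(c_0+o(1))(-is)^{-\gamma}e^{-2\sqrt{-is}}.$$
*For $\operatorname{Re}s\ge0$ and large $|s|$, we have $\|H(s)\|\le Ce^{-\sqrt2\operatorname{Re}\sqrt s}$, and $H$ has a holomorphic left inverse $L$ with $\|L(s)\|\le C|s|^Ce^{\sqrt2\operatorname{Re}\sqrt s}$.*

*Proof.* Let $\omega$ be a ball of radius $r$. At distance $\varrho\ge r+d$ from its center, the whole-space resolvent $(z^2-\Delta)^{-1}\chi_\omega$ equals
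$$r^{n/2}\varrho^{1-n/2}z^{-1}\mathsf I_{n/2}(zr)\mathsf K_{n/2-1}(z\varrho)=\frac{(r/\varrho)^{(n-1)/2}}{2z^2}e^{-z(\varrho-r)}(1+o(1)),$$
uniformly as $\operatorname{Re}z\to\infty$, by the asymptotics of modified Bessel functions [12, §10.40]. The resolvent in $\Omega$ is a signed sum of these expressions over the reflected copies of $\omega_j$. This gives the bound on $H$.

Let $z=\sqrt s$, and let either $z'=\sqrt{-s}$, or $z'=z$ with $\operatorname{Re}s\ge0$. In both cases $|\arg(z+z')|\le\pi/4$ and $\max\{\operatorname{Re}z,\operatorname{Re}z'\}\ge|z|/\sqrt2$. Each entry of $H(z'^2)^{\mathsf T}H(z^2)$ is a sum of integrals over $\omega_{\rm obs}$, indexed by pairs of copies $(\omega,\omega')$.

Put $\delta_\omega=\operatorname{dist}(\cdot,\omega)-d\ge0$. The set $\{\delta_{\omega_j}<h\}\cap\omega_{\rm obs}$ has volume $(c+o(1))h^{(n+1)/2}$ as $h\to0$. By Laplace's method, the pair $(\omega_j,\omega_j)$ contributes
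$$(c+o(1))(zz')^{-2}(z+z')^{-(n+1)/2}e^{-d(z+z')},$$
and by congruence this contribution is exactly the same for all $j$.

For every other pair, $\delta_\omega+\delta_{\omega'}$ has a positive lower bound on $\omega_{\rm obs}$, which grows linearly for distant copies. If, say, $\operatorname{Re}z'\ge\operatorname{Re}z$, then
$$\operatorname{Re}(z\delta_\omega+z'\delta_{\omega'})\ge c|z|\delta_{\omega'}+\tfrac12(\delta_\omega+\delta_{\omega'})\operatorname{Re}z .$$
All these pairs together are therefore smaller by a factor $O(e^{-c\operatorname{Re}z})$. The first choice of $z'$ gives the assertion on $K$. The second allows us to set $L=(H^{\mathsf T}H)^{-1}H^{\mathsf T}$. ∎

Fix a large $r_0$, and let $m(\partial)$ denote the Fourier multiplier with symbol $m(i\xi)1_{|\xi|\ge r_0}$. Suppose that $m$ is bounded and holomorphic for $|\operatorname{Re}s|\le|\operatorname{Im}s|$, $|s|\ge r_0$. Rotating the path of integration shows that its kernel satisfies
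$$|\check m^{(\nu)}(t)|\le C_\epsilon^{\nu+1}\nu!/|t|\qquad(|t|\ge\epsilon). \tag{3.1}$$
Thus $m(\partial)$ is *analytically pseudolocal*: if $f\in L^2(\mathbb R)$ is analytic on an open interval, so is $m(\partial)f$. Its local bounds are controlled by $\|f\|_{L^2}$ and by bounds for the holomorphic extension of $f$; cf. [6, §8.4].

For a source with compact support in time, the forward heat response is an inverse Laplace transform along $\operatorname{Re}s=r_0$. Move the path to the imaginary axis, with a semicircle of radius $r_0$ around the origin. This shows that $S$ agrees with $H(\partial)$ up to entire functions. Likewise, $S^*$ agrees with $H(-\partial)^{\mathsf T}$. Extending $u$ by zero and using pseudolocality, we find for an analytic target that
$$p+K(\partial)u\ \text{ is analytic on }(0,T). \tag{3.2}$$
Since $\int_0^\infty\xi^\nu e^{-2\sqrt\xi}d\xi\le(\nu+1)\nu!^2$, it follows that locally in $(0,T)$
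$$|p^{(\nu)}|\le C(\nu+1)\,\nu!^2\qquad(\nu\ge0). \tag{3.3}$$

### 3.2 Local inverses

**Lemma 3.2.** *Let $\Pi$ be the orthogonal projection onto a subspace $\mathcal V\subset\mathbb R^N$, and let $F$ be the inverse of $\Pi K\Pi$ on $\mathcal V$. For a suitable large $R$ and $\mathcal D=\{\rho>R\}$, there is an entire matrix function $P_{\mathcal V}$, real on the real axis, with*
$$\|P_{\mathcal V}(s)-F(s)1_{\mathcal D}(s)\|\le C(1+|s|)^Ce^{\ell(s)-\sqrt2\rho(s)}.$$

*Proof.* The entire function $G(s)=\cosh\sqrt{2s}+\cos\sqrt{2s}$ is $O(e^{\ell-\sqrt2\rho})$ and has only imaginary zeros. Choose $R$ so that $\partial\mathcal D$ avoids them. Then $|G|\ge ce^{\ell}$ on $\partial\mathcal D$, so $F/G$ grows at most polynomially there. For a large integer $\nu$, set
$$P_{\mathcal V}(s)=F(s)1_{\mathcal D}(s)-\frac{s^\nu G(s)}{2\pi i}\int_{\partial\mathcal D}\frac{F(z)}{z^\nu G(z)}\frac{dz}{z-s}.$$
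The Cauchy integral is bounded, and the jumps across $\partial\mathcal D$ cancel. ∎

The same construction for $F=1/K_{11}$, followed by symmetrization, gives an even scalar function $P_0$. All these functions satisfy
$$\|P(s)\|\le C(1+|s|)^Ce^{\ell(s)}. \tag{3.4}$$
In closed subsectors of the upper half-plane,
$$P_0(s)=(c_0^{-1}+o(1))(-is)^\gamma e^{2\sqrt{-is}}. \tag{3.5}$$

By (3.4), the Taylor coefficients of $P$ are $O(C^\nu/\nu!^2)$. With $D=d/dt$, the series $P(D)$ is therefore a local operator on test functions and on analytic functions. For other functions we understand $P(D)q=w$ weakly. Both $\Pi-P_{\mathcal V}\Pi K$ and $\mathrm{Id}-P_0K$ are $O(e^{-c\sqrt{|s|}})$ for $|\operatorname{Re}s|\le|\operatorname{Im}s|$. Hence (3.2) shows that
$$g:=P_{\mathcal V}(D)\Pi p+\Pi u\quad\text{and}\quad g^0:=P_0(D)\Pi p+\Pi u\quad\text{are smooth on }(0,T). \tag{3.6}$$

At a flat point, such an equation can be restricted to one side without boundary terms.

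**Lemma 3.3.** *Let $P$ be entire and satisfy (3.4). On $[-\delta,\delta]$, let $q$ satisfy (3.3) and be flat at $0$, and let $w=P(D)q$ be bounded. Let $\phi$ be a cutoff supported in $(-\delta,\delta)$ and equal to $1$ on $[-\delta/2,\delta/2]$. Put*
$$Q(s)=\int_0^\delta e^{-st}\phi q\,dt,\qquad W(s)=\int_0^\delta e^{-st}w\,dt .$$
*Then, for $\operatorname{Re}s\ge0$,*
$$|W|\le C,\qquad|Q|\le Ce^{-c\sqrt{|s|}},\qquad|W-PQ|\le Ce^{C\sqrt{|s|}-\delta\operatorname{Re}s/2}. \tag{3.7}$$
*Moreover, $W(\lambda)=O(e^{-c\sqrt\lambda})$ as $\lambda\to+\infty$. The same holds with time reversed.*

*Proof.* The first bound is clear. The second holds because $\phi q1_{t>0}$ is of Gevrey class 2. Taylor's formula of order $\lfloor1/|t|\rfloor$ gives
$$|q(t)|\le Ce^{-0.9/|t|}. \tag{3.8}$$
Thus $|Q(\lambda)|\le Ce^{-1.8\sqrt\lambda}$. As $\ell(\lambda)=\sqrt{2\lambda}$, we get $P(\lambda)Q(\lambda)=O(e^{-c\sqrt\lambda})$.

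Consider the entire functions
$$Z_\pm(s)=\int_{\pm t>0}\big[P(-D)(\phi e^{-st})\,q-\phi e^{-st}w\big]dt .$$
The equation shows that $Z_++Z_-=0$, and that $Z_\pm$ is unchanged if $\phi$ is replaced by another cutoff equal to $1$ near $0$. We have $\|P(-D)(\phi e^{-st})\|\le Ce^{C\sqrt{|s|}}|e^{-st}|$. Shrinking the support of the cutoff therefore shows that $Z_+$ has exponential type zero.

For $\operatorname{Re}s\ge0$ we have $Z_+=PQ-W+O(e^{C\sqrt{|s|}-\delta\operatorname{Re}s/2})$. Hence $Z_+(\lambda)\to0$ as $\lambda\to+\infty$, and likewise $Z_+(-\lambda)=-Z_-(-\lambda)\to0$. An entire function of exponential type zero that is bounded on the real axis is constant [11]. So $Z_+=0$, and the remaining claims follow. ∎

In particular, if a component of $w$ has an asymptotic power series on one side of $0$, that series is zero by Watson's lemma.

## 4 Unique continuation

**Theorem 4.1.** *Let $q$ and $w=P_0(D)q$ be $\mathbb R^N$-valued and as in Lemma 3.3. Suppose that on $(0,\delta)$ the function $E=-q\cdot w$ has a Lipschitz representative and that, for some integer $k\ge0$,*
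$$E\ge ct^k|q|,\qquad|E'+q'\cdot w|\le CE/t\qquad\text{a.e.} \tag{4.1}$$
*Then $q=0$ on some interval $(0,\delta')$.*

The proof compares the decay of $q$ with explicit profiles. Where a profile touches, the product of $W$ and $Q$ concentrates near one frequency. The two conditions in (4.1) then force the phase of $P_0$ there to be close to a multiple of $\pi$. We construct profiles for which it is an odd multiple of $\pi/2$.

Assume for the rest of this section that the conclusion fails, and put
$$\Psi(\lambda)=1-\log\frac{\int_0^\delta e^{-\lambda t}\phi|q|\,dt}{\int_0^\delta\phi|q|\,dt},\qquad I(\lambda)=\int_0^\delta e^{-\lambda t}\phi E\,dt .$$
Then $\Psi\ge1$ is increasing and concave, and $|Q(s)|\le Ce^{-\Psi(\operatorname{Re}s)}$. Our assumption gives $\Psi(\lambda)=o(\lambda)$, while (3.8) gives $\Psi(\lambda)\ge c\sqrt\lambda$. Concavity between $\lambda$ and $(2\Psi(\lambda)/c)^2$ yields $\Psi'(\lambda)\ge c'/\lambda$ for large $\lambda$. By (4.1) and Jensen's inequality,
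$$I(\lambda)\ge c\,\Psi'(\lambda)^ke^{-\Psi(\lambda)}\ge c\lambda^{-k}e^{-\Psi(\lambda)}. \tag{4.2}$$

For $x,x'\ge0$, Parseval's identity gives
$$I(x+x')=-\frac1\pi\operatorname{Re}\int_0^\infty W(x+i\eta)\cdot\overline{Q(x'+i\eta)}\,d\eta . \tag{4.3}$$
We also apply it to $(\phi q)'\cdot w=-(\phi E)'+\phi(E'+q'\cdot w)$. Using (4.1), and (3.8) for $t<1/\mu$, we obtain
$$\Big|\operatorname{Re}\int_0^\infty\bar s\,W(s)\cdot\overline{Q(s)}\,d\eta\Big|\le C\mu I(\mu)+Ce^{-c\mu},\qquad s=\tfrac\mu2+i\eta. \tag{4.4}$$

### 4.1 A first decay estimate

**Lemma 4.2.** *$\Psi(\lambda)/\sqrt\lambda\to\infty$.*

*Proof.* Suppose $A=\liminf\Psi(\lambda)/\sqrt\lambda<\infty$. In the first quadrant, put
$$X=\sqrt{|s|+\operatorname{Im}s},\qquad Y=\sqrt{|s|-\operatorname{Im}s}.$$
Both are harmonic, with $XY=\operatorname{Re}s$ and $\ell=\sqrt2X$.

Let $A'<2\sqrt2$. On the rays $\arg s=\pm\varphi$ with $\varphi$ close to $\pi/2$, (3.5) and (3.7) give $|Q|\le Ce^{-A'\operatorname{Re}\sqrt s}$. By the Phragmén–Lindelöf principle, this also holds between the rays. Invert the transform along $\operatorname{Re}s=\lambda$, using the second bound of (3.7) outside the rays. For $\varphi$ close enough to $\pi/2$, this gives $e^{-\lambda t}\phi|q|\le C\lambda e^{-A'\sqrt\lambda}$. Hence $A\ge2\sqrt2$.

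Set $r=A^2/(4\sqrt2)\ge\sqrt2$. Then $\sqrt2X+rY\ge A\sqrt{XY}$, with equality exactly on the ray $rY=\sqrt2X$. Write $\preceq$ for inequality up to $o(\sqrt{|s|})$. We have $\log|Q|\preceq-A\sqrt{XY}$. Where $rY\ge\sqrt2X$, (3.7) therefore gives
$$\log|W|\preceq\sqrt2X-A\sqrt{XY}\le-\tfrac A2\sqrt{XY}.$$
On the ray, this bound equals $-rY$. Since $W$ is bounded, the Phragmén–Lindelöf principle gives $\log|W|\preceq-rY$ where $rY\le\sqrt2X$.

The ray meets $\operatorname{Re}s=1$ at a height $\eta_0$ with $2\eta_0<A^2/8$. Fix $\eta_1>\eta_0$ with $2\eta_1<A^2/8$, so that $r/\sqrt{2\eta_1}>A/2$. Use (4.3) with $x=a\lambda$, $x'=(1-a)\lambda$ and a small fixed $a>0$.

- For $\eta\le\eta_1\lambda$, the logarithm of the modulus of the integrand is at most
$$-\big(ra/\sqrt{2\eta_1}+A\sqrt{1-a}+o(a)\big)\sqrt\lambda+o(\sqrt\lambda)\le-(A+c)\sqrt\lambda .$$
- For $\eta_1\lambda\le\eta\le C\lambda$, (3.5) and (3.7) give $\log|Q|\preceq-\sqrt2X-rY\le-(A+c)\sqrt\lambda$. The last inequality holds for $a=0$ because these points are off the ray, and hence for small $a$.
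- For $\eta\ge C\lambda$, we use the second bound of (3.7).

Thus $I(\lambda)\le e^{-(A+c)\sqrt\lambda}$ for all large $\lambda$. This contradicts (4.2) and the definition of $A$. ∎

### 4.2 Comparison profiles

Fix $\beta\in(1/2,1]$. A *profile* is a smooth function $\Psi_0\le\Psi$ on $(0,\infty)$ that equals $\Psi$ at a point $\lambda_*$ and satisfies
$$M(\lambda):=\Psi_0(\lambda)-\lambda\Psi_0'(\lambda)=M_*(\lambda/\lambda_*)^\beta,\qquad M_*>0.$$
We associate with it the functions
$$\tau=\Psi_0',\qquad\xi=M^2/4,\qquad\varepsilon=\lambda/\xi,\qquad\kappa=M\varepsilon^2,$$
and mark their values at $\lambda_*$ by a star.

We consider sequences of profiles with $\lambda_*\to\infty$ and $\varepsilon_*\to0$. All estimates below are uniform far enough along such a sequence. Tangency gives $M_*\le\Psi(\lambda_*)=o(\lambda_*)$ and $\tau_*\to0$. Hence, uniformly for $\lambda\ge\lambda_*/4$, we have $M=o(\lambda)$, $\tau\le o(1)$ and $\varepsilon\le C\varepsilon_*$.

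**Lemma 4.3.** *Let $\lambda\ge\lambda_*/4$, and write $s=i\xi+\lambda\zeta$ with $\zeta=a+ib$. Define*
$$\Phi(\zeta)=-\tfrac i4M\varepsilon\zeta^2+\kappa(c_1\zeta+c_3\zeta^3),\qquad c_3=\tfrac1{24}(1+1/\beta),\quad c_1=\tfrac18-c_3 .$$
*On the trapezoid $|\varepsilon b|\le\frac1{10}$, $0\le a\le1+\frac{\varepsilon b}{2\beta}$, we have*
$$\log|e^{s\tau}W(s)|\le\operatorname{Re}\Phi(\zeta)+C\big(M\varepsilon^3(1+|b|)^3+\log M\big).$$

*Proof.* Write $\Psi_0(a\lambda)=M+a\lambda\tau-Mh(a)$. The function $h$ depends only on $\beta$, is bounded on $[0,2]$, and satisfies $h(1)=h'(1)=0$ and $h''(1)=\beta$. Furthermore,
$$2\sqrt{-is}=M\sqrt{1-i\varepsilon\zeta}=M-\tfrac i2M\varepsilon\zeta+\tfrac18\kappa\zeta^2+O(M\varepsilon^3|\zeta|^3). \tag{4.5}$$
By (3.4) and (3.7),
$$|e^{s\tau}W|\le M^C\exp\big(M\operatorname{Re}\sqrt{1-i\varepsilon\zeta}-M+Mh(a)\big)+\exp(CM-ca\lambda).$$

On the slanted side, the second term is irrelevant because $M=o(\lambda)$. Up to $O(M\varepsilon^3(1+|b|)^3)$, the first exponent and $\operatorname{Re}\Phi$ there both equal
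$$\tfrac12M\varepsilon b+\tfrac\kappa8\big(1-b^2+b^2/\beta\big).$$
On the side $a=0$, $W$ is bounded and $\operatorname{Re}\Phi=0$. On the other two sides, $\log|e^{s\tau}W|-\operatorname{Re}\Phi\le CM\le CM\varepsilon^3|b|^3$. So the claim holds on the boundary.

The function $\log|e^{s\tau}W|-\operatorname{Re}\Phi$ is subharmonic. To obtain the claim at height $b_0$, compare it with the harmonic function
$$C\big(M\varepsilon^3(1+|b_0|)^3+\log M\big)\cosh(b-b_0)\cos(a-1).\qquad∎$$

**Lemma 4.4.** *Let $x,x'\in[\lambda_*/4,3\lambda_*/4]$, $\mu=x+x'=(1+o(1))\lambda_*$ and $0<\sigma<1$. Then*
$$\int_{\eta>0,\ |\eta/\xi(\mu)-1|\ge\sigma}(\mu+\eta)\,|W(x+i\eta)|\,|Q(x'+i\eta)|\,d\eta\le M_*^C\,e^{-\Psi_0(\mu)-cM_*\sigma^2+C\kappa_*}.$$

*Proof.* By (3.7), the range $\eta\ge C\Psi(\lambda_*)^2$ contributes at most $e^{-3\Psi(\lambda_*)}$. On the remaining range, which has length at most $M_*^C$, we have $W=P_0Q+O(e^{-c\lambda_*})$. Both errors are admissible.

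Let $\eta=\xi(\lambda)$ with $\lambda\ge\lambda_*/4$. Define
$$f(x,\lambda)=\begin{cases}x\tau(\lambda),&x\le\lambda,\\ \Psi_0(x)-M(\lambda),&x\ge\lambda.\end{cases}$$
Use Lemma 4.3 with $b=0$ in the first case, and $|Q|\le Ce^{-\Psi_0}$ in the second. Together with (3.5) and (4.5), this bounds the integrand by $M_*^Ce^{-\Theta(\lambda)+C\kappa(\lambda)}$, where
$$\Theta(\lambda)=f(x,\lambda)+f(x',\lambda)+M(\lambda).$$
Since $\tau'=-M'/\lambda$, we have
$$\Theta'=M'\big(1-\min\{1,x/\lambda\}-\min\{1,x'/\lambda\}\big),\qquad\Theta(\mu)=\Psi_0(\mu).$$
Hence $\Theta(\lambda)-\Psi_0(\mu)\ge cM(\lambda)\min\{1,(\lambda/\mu-1)^2\}$. For $\lambda\ge2\mu$ this absorbs $\kappa(\lambda)=o(M(\lambda))$. For smaller $\lambda$ we have $\kappa(\lambda)\le C\kappa_*$.

Finally, for $\eta<\xi(\lambda_*/4)$, the bound obtained at $\lambda_*/4$ remains valid by (3.4), because $\ell(x+i\eta)$ increases with $\eta$. ∎

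**Lemma 4.5.** *For every $\beta\in(1/2,2/3)$, $\liminf\Psi(\lambda)/\lambda^\beta>0$.*

*Proof.* Suppose not. For $0<A<1$, the function $(A\lambda^\beta-\Psi(\lambda))/\lambda$ then attains a positive maximum $A_1$ at some $\lambda_*$, and $\Psi_0=A\lambda^\beta-A_1\lambda$ is a profile. Since $1\le\Psi(\lambda_*)<A\lambda_*^\beta$, we have $\lambda_*\to\infty$ as $A\to0$. Moreover,
$$(1-\beta)\Psi(\lambda_*)\le M_*\le\lambda_*^\beta .$$
Thus $\varepsilon_*\to0$ by Lemma 4.2, and $\kappa_*\ge\lambda_*^{2-3\beta}$ dominates $\log M_*$.

Use (4.3) with $x=a\lambda_*$, $x'=(1-a)\lambda_*$, $a=1/4$ and $\eta=\xi_*+\lambda_*b$. For a large fixed $b_0$, Lemma 4.4 bounds the contribution of $|b|\ge b_0$ by $e^{-\Psi(\lambda_*)-\kappa_*}$. For $|b|\le b_0$, Lemma 4.3, (3.5), (3.7) and (4.5) bound the logarithm of the modulus of the integrand by
$$-\Psi(\lambda_*)+\kappa_*\Big(\frac{a(a-1+\beta)-b^2}{8\beta}+o(1)\Big).$$
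Since $a<1-\beta$, we get $I(\lambda_*)\le e^{-\Psi(\lambda_*)-c\kappa_*}$. This contradicts (4.2). ∎

### 4.3 Proof of Theorem 4.1

*Step 1: choice of profiles.* Let $J_m=\pi/2+m\pi$, and let $\lambda_m$ minimize $\Psi(\lambda)/\lambda+J_m^{-1}\log\lambda$ over $\lambda>0$, with minimal value $A_m$. The $\lambda_m$ are nondecreasing and tend to infinity. We claim that
$$\liminf_{m\to\infty}\frac{\log J_m}{\log\lambda_m}\le\frac13 .$$
Otherwise $J_m\ge\lambda_m^\theta$ for some $\theta>1/3$ and all large $m$. By minimality,
$$\frac{\Psi(\lambda_m)}{\lambda_m}-\frac{\Psi(\lambda_{m+1})}{\lambda_{m+1}}\le\frac1{J_m}\log\frac{\lambda_{m+1}}{\lambda_m}\le2\int_{\lambda_m}^{\lambda_{m+1}}\lambda^{-\theta-1}d\lambda .$$
Summation gives $\Psi(\lambda_m)\le C\lambda_m^{1-\theta}$, contrary to Lemma 4.5.

Pass to a subsequence realizing the lower limit. The functions $\Psi_0(\lambda)=\lambda(A_m-J_m^{-1}\log\lambda)$ are profiles with $\beta=1$ and $\lambda_*=\lambda_m$. Dropping stars and indices, we have
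$$\cos J=0,\qquad M=\lambda/J,\qquad M\varepsilon=4J,\qquad\kappa\le M^{o(1)},\qquad\varepsilon\le M^{-1/2+o(1)} .$$

*Step 2: averaging.* Put $\sigma=M^{-0.45}$ and $\theta=M^{-0.07}$. Call a quantity *negligible* if it is $O(M^{-\nu})$ for every $\nu$. Write
$$\mu=\lambda(1+x),\qquad\eta=\xi(1+y),\qquad s=\tfrac\mu2+i\eta,$$
so that $a=(1+x)/2$ and $b=y/\varepsilon$. With the weight $\varpi(x)=\exp\big(\mu\tau+M-\frac12(1+\theta)Mx^2\big)$, define
$$Z_j=\int_{-\sigma}^\sigma\varpi(x)\int_0^\infty(\bar s/\xi)^j\,W(s)\cdot\overline{Q(s)}\,d\eta\,dx,\qquad j=0,1 .$$
For $-1/\lambda\le x\le0$ we have $\varpi\ge ce^{\Psi(\lambda)}$ and $I(\mu)\ge I(\lambda)$. Since $I\ge0$, (4.2)–(4.4) give
$$-\operatorname{Re}Z_0\ge M^{-C},\qquad|\operatorname{Re}Z_1|\le C\varepsilon|\operatorname{Re}Z_0|+\text{negligible}. \tag{4.6}$$

*Step 3: evaluation.* We have $\varpi e^{-\Psi_0(\mu)}\le C$ and $M\sigma^2=M^{0.1}$. By Lemma 4.4, the range $|y|\ge4\sigma$ is negligible. On the remaining range we may replace $Q$ by $W/P_0$.

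Write $e^{s\tau}W(s)=e^{\Phi(\zeta)}U(\zeta)$. Since $M\sigma^3\to0$, Lemma 4.3 shows that the holomorphic vector function $U$ satisfies
$$|U|\le M^C\qquad\text{for }0\le a\le0.9,\ |y|\le5\sigma. \tag{4.7}$$
Here $c_1=1/24$ and $c_3=1/12$. Up to $o(1)$,
$$2\operatorname{Re}\Phi=\tfrac12My+\tfrac12Mxy-\tfrac14My^2+\tfrac\kappa{16},$$
$$\log\overline{P_0(s)}=\log(\xi^\gamma/c_0)+M+iJ(1+x)+\tfrac12My-\tfrac18My^2-\tfrac i2Jy+\tfrac\kappa{32}.$$
The integrand of $Z_0$ is therefore
$$c_0\xi^{-\gamma}e^{-iJ}|U|^2\exp\Big(\tfrac\kappa{32}-\tfrac\theta2Mx^2-\tfrac M2\big(x-\tfrac y2\big)^2-iJ\big(x-\tfrac y2\big)\Big)(1+o(1)).$$
Since $\theta M\sigma^2=M^{0.03}$, we may extend the $x$-integral to $|x|\le4\sigma$ at negligible cost.

With $x_y=(y/2-iJ/M)/(1+\theta)$ and $J^2/(2M)=\kappa/32$, the exponent equals
$$-\frac{(1+\theta)M}2(x-x_y)^2-\frac{\theta My^2}{8(1+\theta)}+\frac{\theta}{1+\theta}\Big(\frac{iJy}2+\frac\kappa{32}\Big).$$
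The last term is $o(1)$, because $\theta J\sigma\to0$ and $\theta\kappa\to0$.

All factors continue holomorphically in $x$ to $|x|\le5\sigma$, with the same $o(1)$ bounds. The continuation of $|U|^2$ is
$$U\big(\tfrac12+ib+\tfrac x2\big)\cdot\overline{U\big(\tfrac12+ib+\tfrac{\bar x}2\big)} .$$
Move the $x$-path to $\operatorname{Im}x=\operatorname{Im}x_y=O(\varepsilon)$. The vertical pieces are negligible, and on the new path the Gaussian factor is positive.

It remains to freeze $U$. On a $b$-interval of length between $1$ and $2$ on the line $a=1/2$, Cauchy's estimates, (4.7) and interpolation of derivatives give
$$\|U^{(j)}\|_{L^2}\le C_\nu\big(M^{j/10}\|U\|_{L^2}+M^{C-(\nu-j)/10}\big),\qquad1\le j<\nu .$$
Taylor's formula then yields
$$\Big\|\sup_{|z|\le3\sigma}|U(\cdot+z)-U|\Big\|_{L^2}\le C_\nu M^{-0.35}\|U\|_{L^2}+C_\nu M^{C-\nu/10}.$$
The weight $\exp(-\theta My^2/(8+8\theta))$ varies by a bounded factor on each such interval, again because $\theta J\sigma\to0$. We may therefore sum over the intervals and replace the continued product by $|U(\frac12+ib)|^2$. Since also $\bar s/\xi=-i+o(1)$, there is $V\ge0$ such that, for every fixed $\nu$,
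$$Z_0=(e^{-iJ}+o(1))V+O(M^{-\nu}),\qquad Z_1=(-ie^{-iJ}+o(1))V+O(M^{-\nu}).$$

As $|\sin J|=1$, the second inequality of (4.6) forces $V=O(M^{-\nu})$. Then $Z_0$ is negligible, which contradicts the first inequality of (4.6). ∎

## 5 Singular arcs

### 5.1 Ties

Let $y^d$ be analytic and $b\in(0,T)$. Suppose first that $p$ is not flat at $b$. Order the Taylor series of the $p_j^2$ at $b$ by their size for small $\pm(t-b)>0$, and let $\mathcal A_\pm$ be the set of indices with the largest series. The sets $\mathcal A_+$ and $\mathcal A_-$ are equal or disjoint.

Within each set there are signs $\varsigma_j$ such that the $\varsigma_jp_j$ have a common nonzero Taylor series. Let $\mathcal V_\pm$ consist of the vectors $v$ supported in $\mathcal A_\pm$ with $\sum_j\varsigma_jv_j=0$, and put $\mathcal V=\mathcal V_++\mathcal V_-$. If $p$ is flat at $b$, put $\mathcal V=\mathbb R^N$.

Let $\Pi$ be the projection onto $\mathcal V$, and let $g$ be as in (3.6). Then $\Pi p$ is flat at $b$. By (2.1), near $b$ we have
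$$(1-\Pi)u=\alpha^{-1}|p|_\infty\,e_\pm\qquad\text{for }\pm(t-b)>0, \tag{5.1}$$
with constant vectors $e_\pm$. There are only finitely many possibilities for $(\Pi,e_+,e_-)$.

We call $b$ a *tie* if $\mathcal V\ne\{0\}$. If there are no ties, then each time has one-sided neighborhoods on which a single component is strictly maximal, so (P) switches regularly. The set of ties is closed in $(0,T)$. Indeed, flatness of $p_j\pm p_l$ passes to limits, and an index that is maximal at times approaching $b$ belongs to $\mathcal A_+\cup\mathcal A_-$, unless $p$ is flat at $b$.

A tie is *nondegenerate* if $p$ is not flat at $b$, $\mathcal A_+=\mathcal A_-=:\mathcal A$, and none of the functions
$$g_j+\frac{p_j}{\alpha|\mathcal A|},\qquad j\in\mathcal A, \tag{5.2}$$
is flat at $b$. The next proof shows that these functions describe the local averages of the $u_j$.

**Proposition 5.1.**

1. *Near a nondegenerate tie, $\Pi p=0$.*
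2. *At any other tie, there are an index $j$ with $\Pi_{jj}>0$ and a number $a\in\{0,\frac12,\dots,\frac1N\}$ such that $g_j+ap_j/\alpha$ is flat.*

*Proof.* (1) Translate $b$ to $0$. By time reversal it suffices to treat $t>0$. After changing signs, we may assume that $p_j>0$ there for $j\in\mathcal A$.

Let $p^\circ$ be the mean of these $p_j$, and put $q=\Pi p$ and $q^*=\max_{j\in\mathcal A}q_j$. Then $q^*\ge c|q|$ and $|p|_\infty=p^\circ+q^*$. Let $w=P_0(D)q=g^0-\Pi u$. By Lemma 3.3, the smooth function $g^0-g$ is flat. Hence
$$m_j:=g^0_j+\frac{p^\circ}{\alpha|\mathcal A|}$$
has the same Taylor series as (5.2). Moreover, $\sum_{j\in\mathcal A} m_j=p^\circ/\alpha$, and
$$u_j-m_j=-w_j+\frac{q^*}{\alpha|\mathcal A|}. \tag{5.3}$$
The Laplace transform of the right-hand side decays faster than every power. Since $u_j\ge0$, the leading Taylor coefficient of $m_j$ is positive. Thus $m_j\ge ct^k$ and $|m_j'|\le Cm_j/t$ for some $k$ and small $t>0$.

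By (2.1), $q\cdot u=q^*|p|_\infty/\alpha$. Also $q'\cdot u=(q^*)'|p|_\infty/\alpha$, because $q_j'=(q^*)'$ almost everywhere on $\{q_j=q^*\}$. Consequently,
$$E=-q\cdot w=\frac{(q^*)^2}\alpha+\sum_{j\in\mathcal A}m_j(q^*-q_j),\qquad E'+q'\cdot w=\sum_{j\in\mathcal A}m_j'(q^*-q_j).$$
The differences $q^*-q_j$ are nonnegative and sum to $|\mathcal A|q^*$. So (4.1) holds, and Theorem 4.1 applies.

(2) Apply Lemma 3.3 to $P_{\mathcal V}(D)\Pi p=g-\Pi u$. If $p$ is flat, then $u$ vanishes to infinite order by (2.1), so $g$ is flat. If $\mathcal A_+\ne\mathcal A_-$, the $\mathcal V_+$-component of $u$ vanishes to the left of $b$, and the $\mathcal V_-$-component vanishes to the right. Again $g$ is flat. In both cases take $a=0$. In the remaining case, one of the functions (5.2) is flat. ∎

Suppose that there are ties and that all of them are nondegenerate. By part 1, the set of ties is then open as well as closed, and $\mathcal V$ is locally constant. Therefore, on all of $(0,T)$,
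$$\Pi p=0,\qquad(1-\Pi)u=\alpha^{-1}(p\cdot e)\,e, \tag{5.4}$$
with a fixed $\Pi\ne0$. Here $e_j=\varsigma_j/|\mathcal A|$ for $j\in\mathcal A$, and $e_j=0$ otherwise.

### 5.2 An arbitrary number of components

The optimal control may oscillate arbitrarily fast, and we have no strong stability estimate for it. The next lemma shows that the function $g$ is nevertheless stable up to a logarithm. Extend $u$ and $Su$ by zero to $(-1,0)$, and define
$$S^*z(t)=\int_t^TB^*e^{(t'-t)\Delta}\chi_{\omega_{\rm obs}}z(t')\,dt'\qquad(-1<t<T).$$
As in (3.6), the operator $\mathcal Ru=\Pi u-P_{\mathcal V}(D)\Pi S^*Su$ maps $L^2(0,T;\mathbb R^N)$ continuously into $C^\infty(-1,T)$.

**Lemma 5.2.** *Let $I'\Subset I\Subset(-1,T)$ be intervals. If $\|u\|_{L^2}\le1$ and $\|Su\|_{L^2}\le\epsilon\le\frac12$, then*
$$\|\mathcal Ru\|_{C^3(I')}\le C\epsilon|\log\epsilon|^C+C\|(1-\Pi)u\|_{L^1(I)} .$$

*Proof.* Choose $T'$ with $\sup I<T'<T$ and a cutoff $\phi$ that equals $1$ for $t\le T'$ and vanishes near $T$. Put $Y=\phi Su$. Its Fourier transform is $O(e^{-c\sqrt{|\xi|}})$, and $\|Y\|_{L^2}\le\epsilon$. Splitting at $|\xi|=C\log^2\epsilon$ gives $\|Y\|_{H^r}\le C_r\epsilon|\log\epsilon|^{2r}$. It therefore suffices to prove, for some $r$,
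$$\|\mathcal Ru\|_{C^3(I')}\le C\big(\|Y\|_{H^r}+\|Su\|_{L^2}+\|(1-\Pi)u\|_{L^1(I)}\big).$$
Both sides are continuous in $u\in L^2$, so we may assume that $u$ is a test function on $(0,T)$. Write $\simeq$ for equality up to functions that are holomorphic in a fixed neighborhood of $\bar I$ and bounded there by $C(\|Y\|_{H^r}+\|Su\|_{L^2})$.

Let $\hat Y$ be the Laplace transform of $Y$. For $t<T'$,
$$u(t)=\frac1{2\pi i}\int_{\operatorname{Re}s=r_0}e^{st}L(s)\hat Y(s)\,ds .$$
Indeed, this is true with the full response on $(0,\infty)$ in place of $Y$. The difference has transform $O(e^{-T'\operatorname{Re}s-c|s|^{2/3}})$ and contributes nothing, as one sees by moving the path to the right.

Moving the path to the imaginary axis gives $u\simeq L(\partial)Y$, and in the same way $Y\simeq(HL)(\partial)Y$. The symbol $HL$ is polynomially bounded. Pseudolocality now yields $S^*Su\simeq H(-\partial)^{\mathsf T}Y\simeq(KL)(\partial)Y$. Thus
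$$\mathcal Ru\simeq\big((\Pi-P_{\mathcal V}\Pi K\Pi)L\big)(\partial)Y-m(\partial)(1-\Pi)L(\partial)Y,\qquad m=P_{\mathcal V}\Pi K(1-\Pi).$$

By Lemmas 3.1 and 3.2, the first symbol is $O(|\xi|^Ce^{\sqrt{|\xi|}}e^{-2\sqrt{|\xi|}}e^{\sqrt{|\xi|}})=O(|\xi|^C)$. Its contribution is bounded by $C\|Y\|_{H^r}$.

The kernel of $m(\partial)$ is smooth and satisfies (3.1). Split the convolution with a cutoff supported in $I$ and equal to $1$ near $\bar{I'}$. The near part is controlled because $(1-\Pi)L(\partial)Y\simeq(1-\Pi)u$. The far part pairs $L(\partial)Y$ with functions that have uniform Gevrey-$3/2$ bounds in $L^2(\mathbb R)$. By Plancherel's theorem, it is $O(\|Y\|_{L^2})$. ∎

*Proof of Theorem 2.1.* Suppose that (P) does not switch regularly for some $\alpha$. Then either there is a degenerate tie, or (5.4) holds. The exceptional $\vartheta$ are therefore covered by countably many sets of the following two types.

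- Fix $\Pi,e_\pm,j,a$ as in (5.1) and Proposition 5.1(2), a compact interval $\Lambda\subset(0,\infty)$, and intervals $I'\Subset I\Subset(0,T)$ with $I'$ compact. Take all $\vartheta$ for which there are $\alpha\in\Lambda$, $b\in I'$ and a minimizer such that (5.1) holds on $I$ and $g_j+ap_j/\alpha$ is flat at $b$.
- Fix $\Pi\neq0$, $e$ and $\Lambda$. Take all $\vartheta$ for which (5.4) holds for some $\alpha\in\Lambda$ and some minimizer.

These sets are closed in the product topology. To see this, note that the minimizers are bounded in $L^2$, that their weak limits are minimizers, and that $p$ and $g$ then converge in $C^\infty(0,T)$. We show that each such set $\mathcal B$ has probability zero.

Let $\mathcal B$ be of the first type. Fix a large $k$ and all random coordinates except the $j$-th entries of $\vartheta_k$ and $\vartheta_{k+1}$. Consider two points of $\mathcal B$ in this four-dimensional slice whose parameters $(\alpha,b)$ and $(\tilde\alpha,\tilde b)$ differ by at most $\epsilon_k=e^{-k^3}$. Denote differences by $\delta$.

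The target difference $\delta y^d$ is the periodic response to a control $h$ whose only nonzero component is
$$h_j=\operatorname{Re}\big(z_1e^{ikt}+z_2e^{i(k+1)t}\big),\qquad z\in\mathbb C^2 .$$
By Lemma 3.1, $\|\delta y^d\|\le Ce^{-c\sqrt k}|z|$. Monotonicity of the subdifferential gives $\langle p/\alpha-\tilde p/\tilde\alpha,\delta u\rangle\ge0$, and hence $\|S\delta u\|\le\|\delta y^d\|+C|\delta\alpha|$. Since $S^*$ is smoothing, (5.1) yields
$$\|S\delta u\|_{L^2}+\|\delta p\|_{C^3(I)}+\|(1-\Pi)\delta u\|_{L^1(I)}\le C\big(\epsilon_k+e^{-c\sqrt k}|z|\big). \tag{5.5}$$

Next, $S^*\delta y^d$ equals $K(\partial)h$ plus $B^*$ applied to a free backward heat solution with terminal value $O(e^{-c\sqrt k}|z|)$. So $P_{\mathcal V}(D)\Pi S^*\delta y^d=\Pi h+O(e^{-c\sqrt k}|z|)$ in $C^3(I')$. By Lemma 5.2 and (5.5),
$$\big\|\delta(g_j+ap_j/\alpha)-\Pi_{jj}h_j\big\|_{C^3(I')}\le k^C\big(\epsilon_k+e^{-c\sqrt k}|z|\big). \tag{5.6}$$

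The functions $g_j+ap_j/\alpha$ are uniformly bounded in $C^4(I')$, and they are flat at $b$ and $\tilde b$, respectively. The derivatives of their difference of order at most $3$ are therefore $O(\epsilon_k)$ at $b$. On the other hand, inverting the Vandermonde matrix with nodes $\pm k,\pm(k+1)$ gives
$$\max_{\nu\le3}|h_j^{(\nu)}(b)|\ge k^{-C}|z| .$$
For large $k$, (5.6) thus implies $|z|\le k^C\epsilon_k$.

Cover $\Lambda\times I'$ by $C\epsilon_k^{-2}$ sets of diameter $\epsilon_k$. The slice of $\mathcal B$ then has probability at most
$$C\epsilon_k^{-2}\big(k^C\epsilon_ke^{(k+1)^2}\big)^4,$$
uniformly in the fixed coordinates. This tends to zero as $k\to\infty$. By Fubini's theorem, $\mathcal B$ is a null set.

Now let $\mathcal B$ be of the second type. Choose $j$ with $\Pi_{jj}>0$, and compare two points of a slice with $|\delta\alpha|\le\epsilon_k$. The function $\delta y^d$ is entire, so $\delta p=S^*(\delta y^d-S\delta u)$ satisfies (3.2) and (3.3) on $(-1,T)$. By (5.4), $\Pi\delta p$ vanishes for $t>0$ and is therefore flat at $0$. Since $\delta u=0$ for $t<0$, Lemma 3.3 shows that $\delta g$ is flat at $0$. Estimates (5.5) and (5.6) hold on intervals around $0$, with $a=0$ and with (5.4) in place of (5.1). The same covering argument, with $b=0$, completes the proof. ∎

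### 5.3 Two components

For $N=2$, degenerate ties can be treated directly. We need two kernel estimates. Both follow by moving the path of integration to the curve $\rho(s)=R$, on which $|\operatorname{Re}s|=|s|-2R^2$.

First, Lemma 3.1 gives $\|\check K^{(\nu)}(t)\|\le C^{\nu+1}+C\int_0^\infty r^\nu e^{-r|t|-c\sqrt r}dr$ for $0<|t|\le1$. Hence
$$\sum_{\nu\ge0}\|\check K^{(\nu)}(t)\|\,\frac{|t|^\nu}{\nu!}\le C\qquad(0<|t|\le1). \tag{5.7}$$

Second, let $m(\bar s)=\overline{m(s)}$, and let $m$ be holomorphic with $m(s)=(-is)^{-3/2}(1+o(1))$ as $\rho(s)\to\infty$, $\operatorname{Im}s>0$. Then there is $t_0>0$ such that, for all $\nu\ge1$ and $0<|t|\le t_0$,
$$\check m^{(\nu)}(-t)=c\,(\operatorname{sign}t)^\nu\,\Gamma(\nu-\tfrac12)\,|t|^{1/2-\nu}(1+r_\nu(t))+O(C^\nu),\qquad|r_\nu|\le\tfrac12 . \tag{5.8}$$
The main term comes from the kernel of $|\xi|^{-3/2}$, which is a negative multiple of $|t|^{1/2}$ up to an entire function. The remainder of the symbol contributes at most
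$$o_R(1)\,e^{2R^2|t|}\int_0^\infty r^{\nu-3/2}e^{-r|t|}dr+C_R^\nu .$$
We choose $R$ large and then $t_0=R^{-2}$.

*Proof of Theorem 2.2.* We show that $q=p_1-p_2$ vanishes near every point at which it is flat. Its set of flat points is then open and closed, so either $q\equiv0$ or all its zeros are isolated. The same argument, with $\chi_{\omega_2}$ replaced by $-\chi_{\omega_2}$, applies to $p_1+p_2$, and the theorem follows.

Translate the flat point to $0$. It is a tie, and by Proposition 5.1 only two cases remain.

*Case 1: $p$ is flat.* By (3.2), on $(-\delta,\delta)$ we have
$$p(t)=f(t)-\int_{-\delta}^\delta\check K(t-t')u(t')\,dt',$$
with $f$ analytic and bounded. By (5.7), the kernel differs from its Taylor polynomial in $t$ of degree $\nu-1$ by at most $C|t/t'|^\nu$, with $C$ independent of $\nu$ and $\delta$. The Taylor polynomial of $p$ is zero, and $|u|\le|p|/\alpha$. Hence the finite numbers $A_\nu=\sup_{0<|t|<\delta}|t|^{-\nu}|p(t)|$ satisfy
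$$A_\nu\le C_\delta^\nu+C\delta\alpha^{-1}A_\nu .$$
For small $\delta$ this gives $A_\nu\le2C_\delta^\nu$ for all $\nu\ge1$. So $p=0$ near $0$.

*Case 2: $p$ is not flat, and (5.2) is flat for, say, $j=2$.* Here $p_1$ has finite order at $0$, and $p_2/p_1\to1$. Near $0$, the control $u_2$ has the sign of $p_1$, which is constant on each side. By (5.3), both one-sided Laplace transforms of $u_2$ decay faster than every power. Therefore $\int_{-\delta}^\delta|t|^{-\nu}|u_2|\,dt<\infty$ for all $\nu$.

Put $v_1=p_1/\alpha-u_1$ and $v_2=u_2$ on $(-\delta,\delta)$, and extend both by zero. By (2.1), $v_1$ equals either $u_2$ or $u_2p_1/p_2$, so $v_1=(1+o(1))v_2$ as $t\to0$. Eliminating $u_1$ from (3.2) by pseudolocality, we find that, up to a function analytic near $0$,
$$q=m_1(\partial)v_1+m_2(\partial)v_2,$$
where
$$m_1=\frac{\alpha(K_{11}-K_{21})}{\alpha+K_{11}},\qquad m_2=K_{22}-K_{12}+\frac{(K_{11}-K_{21})K_{12}}{\alpha+K_{11}} .$$
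Both symbols are $K_{11}(1+o(1))$ as $\rho\to\infty$.

Let $\mathcal E(z)=\sum_\nu z^\nu/\Gamma(2\nu+4-2\gamma)$. For $|\arg z|\le\pi$, this Mittag-Leffler function satisfies [5, Chapter 4]
$$\mathcal E(z)=\tfrac12z^{\gamma-3/2}\big(e^{\sqrt z}+O(e^{-\operatorname{Re}\sqrt z})\big)+O(1/z).$$
Hence a suitable multiple $\tilde P$ of $\mathcal E(4is)+\mathcal E(-4is)$ satisfies (3.4), and the kernels $k_j$ of $(\tilde Pm_j)(\partial)$ are bounded and satisfy (5.8). We take $\delta\le t_0$. Then
$$\tilde P(D)q=k_1*v_1+k_2*v_2+f$$
with $f$ analytic near $0$.

Since all negative moments of $|v_j|$ are finite, the right-hand side has an asymptotic power series at $0$. By Lemma 3.3 this series is zero, and so
$$\Big|\sum_{j=1}^2\int k_j^{(\nu)}(-t)\,v_j(t)\,dt\Big|=|f^{(\nu)}(0)|\le C^{\nu+1}\nu! .$$
Choose the parity of $\nu$ so that $(\operatorname{sign}t)^\nu p_1(t)$ has constant sign. By (5.8), the main terms then all have the same sign, and we obtain
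$$\Gamma(\nu-\tfrac12)\int_{-\delta}^\delta|t|^{1/2-\nu}|u_2|\,dt\le C^{\nu+1}\nu!$$
for all such $\nu\geq1$. Thus $v_1=v_2=0$ near $0$. It follows that $q$ is analytic near $0$, and being flat, it vanishes there. ∎

## 6 Conclusion

Under (A), the convex penalty of [3] is an exact reformulation of the switching constraint for almost every analytic target and all $\alpha>0$, with any number of components. For two components, it is exact for every analytic target for which $|p_1|\ne|p_2|$ at a single time. In particular, the targets used in [3] have arbitrarily small entire perturbations for which the continuous problem switches perfectly at every $\alpha$.

The results give no bound on the number of switches and do not exclude their accumulation at $0$ or $T$. For $N\ge3$ they do not decide whether an individual target is exceptional. That question remains open, as does the case of actuators at different distances from the observed region.
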